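\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Second--Order Herglotz Problem on Spheres]{A Short Proof of the Euler--Lagrange Equation for the Second--Order Herglotz Problem on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of the generalized Euler--Lagrange equation of Machado, Abrunheiro and Martins for the second--order Herglotz problem on the sphere $S^n$, under their hypotheses. No Lagrange multipliers are used. The equation is obtained as a first--order equation for a single momentum, and the existence of the second covariant derivative that occurs in it is proved along the way. The same momentum yields the costates of the associated control problem. Damped cubics and the damped pendulum serve as examples.
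\end{abstract}

\maketitle

\section{Introduction}

Dissipative systems can be described variationally if the Lagrangian is allowed to depend on the action itself. This is the idea of Herglotz \cite{Her}: the action $z$ solves a differential equation driven by a curve, and one looks for the curve that minimizes the final value of $z$.

The higher--order version of this problem in Euclidean spaces was treated by Santos, Martins and Torres \cite{SMT}. De Le\'on {\it et al.} \cite{LGLMR} gave it a contact formulation on manifolds and derived its equations in local coordinates, for smooth data. More recently, Gon\c{c}alves, Torres and Frederico \cite{GTF} studied invariant problems, handling constraints through a multiplier rule.

For the sphere, the first--order problem was considered in \cite{AMM}. Machado, Abrunheiro and Martins \cite[Theorem 3.1]{MAM} then found the Euler--Lagrange equation for Lagrangians that depend on the covariant acceleration. Their proof varies the curve in $\R^{n+1}$ and introduces two multipliers. After integrating by parts, it expands the first and second derivatives of a projected gradient, solves for the quotient of the multipliers and substitutes it back. A second derivation \cite[Remark 2]{MAM} starts from the Hamiltonian equations and also ends with the elimination of a multiplier. We know of no other proof of this equation in the literature.

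Our purpose is to prove the same theorem, under the same hypotheses, without those computations. Three choices make this possible. The varied curves stay on $S^n$, so no multiplier appears. The covariant acceleration is written as $\ddot x+|\dot x|^2x$, so the highest derivative has a constant coefficient. Finally, all the terms to be differentiated are kept together in one momentum $N$. The theorem becomes a first--order equation for $N$, and two lines of expansion give the formula of \cite{MAM}.

The argument also settles a point of regularity. The equation contains a second covariant derivative of a gradient of the Lagrangian, whereas that gradient is only assumed to be differentiable once. Here the existence of this derivative is part of the conclusion.

The individual devices are not new. The integrating factor is the usual one for Herglotz problems \cite{SMT,MAM}, and absorbing it into the operator $\frac{d}{dt}-\frac{\partial L}{\partial z}$ is done in \cite{LGLMR}. The du Bois-Reymond lemma is applied to first--order Herglotz problems in \cite{CCJWY}. Normalized variations, projected test fields and the above form of the acceleration are familiar from the theory of harmonic and biharmonic maps (see, for instance, \cite{LR,LL} for that theory). We rely on no result of these papers, but only on two textbook facts stated below.

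The note is organized in the following way. Section \ref{sec:prel} fixes the notation and gives the fundamental lemma for tangent test fields. Section \ref{sec:var} contains the main theorem and its proof. In Section \ref{sec:oc} we deduce the Hamiltonian equations, and show that the $\Cl^1$ regularity of the multiplier stated in \cite{MAM} holds for $\Cl^3$ Lagrangians but can fail under the original hypotheses. Section \ref{sec:ex} presents two examples.

\section{Preliminaries on Vector Fields along Curves in $S^n$}\label{sec:prel}

Let $S^n$ be the unit sphere of $\R^{n+1}$, let $T>0$ and let $x\in\Cl^4([0,T],S^n)$. The orthogonal projection onto $T_{x(t)}S^n$ is the symmetric matrix $P=P(t)$ given by
$$
PY=Y-\ip{Y}{x}x .
$$
By a field we mean any map $Y:[0,T]\to\R^{n+1}$. It is tangent if $PY=Y$. Differentiating $|x|^2=1$ gives $\ip{\dot x}{x}=0$ and $\ip{\ddot x}{x}=-|\dot x|^2$. The covariant acceleration is therefore
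\begin{equation}\label{omega}
\omega:=P\ddot x=\ddot x+|\dot x|^2x .
\end{equation}

As in \cite{MAM}, the covariant derivative of a differentiable field, tangent or not, is $DY:=P\dot Y$, and $D^2Y:=D(DY)$. By the product rule,
\begin{equation}\label{D}
DY=\frac{d}{dt}(PY)-\dot PY .
\end{equation}
The right--hand side makes sense as soon as $PY$ is differentiable, and we use it to define $DY$ for all such fields. The operator $D$ is linear, and for scalar functions $f$ and $g$,
\begin{equation}\label{rules}
D(fY)=f\,DY+\dot f\,PY\quad(f\text{ differentiable}),\qquad
D(gx)=g\dot x\quad(g\text{ arbitrary}).
\end{equation}
Both rules are immediate from \eqref{D}, the second because $Px=0$ and $\dot Px=-P\dot x=-\dot x$.

We shall use two classical facts.

\begin{itemize}
\item[(F1)] \emph{Dependence on a parameter} \cite[Chapter V]{Har}. Let $G\in\Cl^1([0,T]\times\R^2,\R)$, and suppose that $\dot z=G(t,z,\varepsilon)$, $z(0)=z_0$, has a solution on $[0,T]$ for $\varepsilon=0$. Then it has a unique solution $z_\varepsilon$ on $[0,T]$ for all small $|\varepsilon|$. The derivative $\xi=\partial_\varepsilon z_\varepsilon|_{\varepsilon=0}$ exists and solves $\dot\xi=G_z\,\xi+G_\varepsilon$, $\xi(0)=0$.

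\item[(F2)] \emph{The du Bois-Reymond lemma.} Let $f_0,f_1,f_2$ be continuous fields with $\int_0^T(\varphi f_0+\dot\varphi f_1+\ddot\varphi f_2)\,dt=0$ for all scalar $\varphi\in\Cl_c^\infty(0,T)$. Then $f_2$ and $\dot f_2-f_1$ are of class $\Cl^1$ on $[0,T]$, and $\frac{d}{dt}(\dot f_2-f_1)=-f_0$. (Indeed, $f_2-\int f_1+\iint f_0$ is orthogonal to every $\ddot\varphi$, hence affine.)
\end{itemize}

A \emph{test field} is a tangent field of class $\Cl^4$ that vanishes near $0$ and $T$. For smooth data, the next lemma is just integration by parts: it says that $\ddot W-\dot V+U$ is normal to the sphere.

\begin{lemma}\label{lem}
Let $U$ be a continuous field and $V,W$ differentiable fields such that
\begin{equation}\label{weak}
\int_0^T\bigl(\ip{U}{h}+\ip{V}{\dot h}+\ip{W}{\ddot h}\bigr)\,dt=0
\end{equation}
for every test field $h$. Then $P(\dot W-V)$ is differentiable and $D(\dot W-V)+PU=0$.
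\end{lemma}

\begin{proof}
Take $h=\varphi Pe$, with $\varphi\in\Cl_c^\infty(0,T)$ and $e\in\R^{n+1}$ constant. Since $e$ is arbitrary and $P$ is symmetric, (F2) applies to
$$
f_0=PU+\dot PV+\ddot PW,\qquad f_1=PV+2\dot PW,\qquad f_2=PW .
$$
Hence $P(\dot W-V)=(\dot f_2-f_1)+\dot PW$ is differentiable, with derivative
$$
-f_0+\ddot PW+\dot P\dot W=\dot P(\dot W-V)-PU .
$$
By \eqref{D}, this is the claim.
\end{proof}

\section{The Second--Order Herglotz Problem on $S^n$}\label{sec:var}

We now state the problem of \cite{MAM} and derive its Euler--Lagrange equation.

\begin{quote}
\textbf{Problem ($\mathcal P_V$):} Minimize $z(T)$ among the pairs $x\in\Cl^4([0,T],S^n)$, $z\in\Cl^1([0,T],\R)$ such that
\begin{equation}\label{ode}
\dot z=L(t,x,\dot x,\omega,z),\qquad z(0)=z_0,
\end{equation}
\begin{equation}\label{bc}
x(0)=x_0,\quad x(T)=x_T,\quad \dot x(0)=v_0,\quad \dot x(T)=v_T .
\end{equation}
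The data $z_0\in\R$, $x_0,x_T\in S^n$, $v_0\in T_{x_0}S^n$ and $v_T\in T_{x_T}S^n$ are fixed.
\end{quote}

As in \cite{MAM}, the Lagrangian is regarded as a function of the ambient variables. Its partial gradients along an admissible pair $(x,z)$ are denoted by
$$
A=\frac{\partial L}{\partial x},\qquad B=\frac{\partial L}{\partial\dot x},\qquad C=\frac{\partial L}{\partial\omega},\qquad a=\frac{\partial L}{\partial z}.
$$
The fields $A$, $B$, $C$ need not be tangent, and we put $c=\ip{C}{x}$. The hypotheses are those of \cite{MAM}:
\begin{enumerate}
\item[(H1)] $L\in\Cl^1([0,T]\times\R^{3n+3}\times\R,\R)$;
\item[(H2)] $A$, $B$, $C$ and $a$ are differentiable in $t$ along every admissible pair.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 3.1]{MAM}}]\label{main}
Assume {\rm (H1)} and {\rm (H2)}, and let $(x,z)$ solve $(\mathcal P_V)$. Then $D^2C$ exists and, on $[0,T]$,
\begin{equation}\label{EL}
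\begin{split}
&D^2C-DB-\ip{A}{x}x-\ip{\ddot x}{x}C-2\ip{C}{\dot x}\dot x-2\ip{C}{x}\ddot x\\
&\quad+A-\ip{\dot C}{x}\dot x+3\ip{C}{x}\ip{\ddot x}{x}x+a^2\bigl(C-\ip{C}{x}x\bigr)\\
&\quad-D(aC)-a\bigl[DC-B+\ip{B}{x}x-2\ip{C}{x}\dot x\bigr]=0 .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Let $h$ be a test field. The curves
$$
x_\varepsilon=\frac{x+\varepsilon h}{\sqrt{1+\varepsilon^2|h|^2}}
$$
belong to $\Cl^4([0,T],S^n)$ and satisfy \eqref{bc}. By \eqref{omega}, the derivatives at $\varepsilon=0$ of their position, velocity and covariant acceleration are
$$
h,\qquad \dot h,\qquad \ddot h+2\ip{\dot x}{\dot h}x+|\dot x|^2h .
$$
By (F1), equation \eqref{ode} for $x_\varepsilon$ has a solution $z_\varepsilon$ for small $|\varepsilon|$, and $\xi=\partial_\varepsilon z_\varepsilon|_{\varepsilon=0}$ satisfies
$$
\dot\xi-a\xi=\ip{A+|\dot x|^2C}{h}+\ip{B+2c\dot x}{\dot h}+\ip{C}{\ddot h}.
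$$
Here $\xi(0)=0$, and $\xi(T)=0$ by minimality. Multiplying by $I(t)=\exp(-\int_0^ta)$ and integrating, we obtain \eqref{weak} with
\begin{equation}\label{UVW}
U=I\,(A+|\dot x|^2C),\qquad V=I\,(B+2c\dot x),\qquad W=IC .
\end{equation}
Since $\dot I=-aI$, we have $\dot W-V=IN$, where
$$
N:=\dot C-aC-B-2c\dot x .
$$
Lemma \ref{lem} and \eqref{rules} now show that $PN$ is differentiable and that
\begin{equation}\label{mom}
DN-aPN+PA+|\dot x|^2PC=0 .
\end{equation}

It remains to write out \eqref{mom}. By (H2), $DC=PN+P(aC+B+2c\dot x)$ is differentiable, so $D^2C$ exists. Using $\dot C=DC+\ip{\dot C}{x}x$, $\dot c=\ip{\dot C}{x}+\ip{C}{\dot x}$ and \eqref{rules}, we get
\begin{align*}
DN&=D^2C-D(aC)-DB-\ip{\dot C}{x}\dot x-2\ip{C}{\dot x}\dot x-2c\,\omega,\\
-aPN&=a^2PC-a\,[DC-PB-2c\dot x].
\end{align*}
Inserting these in \eqref{mom} gives \eqref{EL}, because
$$
|\dot x|^2PC-2c\,\omega=-\ip{\ddot x}{x}C-2c\,\ddot x+3c\,\ip{\ddot x}{x}x .
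$$
\end{proof}

Setting $C=0$ or $a=0$ recovers the two special cases recorded in \cite{MAM}.

\begin{corollary}[\cite{AMM,MAM}]\label{cor}
Assume {\rm (H1)} and {\rm (H2)}, and let $(x,z)$ solve $(\mathcal P_V)$. If $L$ is independent of $\omega$, then $DB=PA+aPB$. If $L$ is independent of $z$, then
$$
D(\dot C-B-2c\dot x)+PA+|\dot x|^2PC=0 .
$$
\end{corollary}

\section{The Optimal Control Viewpoint}\label{sec:oc}

The Hamiltonian equations of \cite[Theorem 4.1]{MAM} require no further variation. They concern the following reformulation of ($\mathcal P_V$).

\begin{quote}
\textbf{Problem ($\mathcal P_C$):} Minimize $z(T)$ among the controls $u\in\Cl^2([0,T],\R^{n+1})$ whose trajectories
$$
\dot x=v,\qquad\dot v=u,\qquad\dot z=L\bigl(t,x,v,u-\ip{u}{x}x,z\bigr)
$$
satisfy $|x|=1$, $z(0)=z_0$ and \eqref{bc}.
\end{quote}

\begin{theorem}\label{oc}
Assume {\rm (H1)} and {\rm (H2)}, and let $u$ solve $(\mathcal P_C)$. Then there are costates $p_v,p_z$ of class $\Cl^1$, a differentiable costate $p_x$ and a scalar function $\lambda$ that satisfy
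\begin{itemize}
\item the adjoint equations
$$
\dot p_x=-p_z\bigl(A-cu-\ip{u}{x}C\bigr)-2\lambda x,\qquad
\dot p_v=-p_x-p_zB,\qquad \dot p_z=-ap_z;
$$
\item the optimality condition $p_v+p_zPC=0$;
\item the transversality condition $p_z(T)=-1$.
\end{itemize}
If $L$ is of class $\Cl^3$, then $p_x$ and $\lambda$ are of class $\Cl^1$.
\end{theorem}

\begin{proof}
The pair $(x,z)$ solves ($\mathcal P_V$), so Lemma \ref{lem} applies to the fields \eqref{UVW}. Put $\kappa=-1/I(T)$ and $\gamma=Ic$, so that $PW=W-\gamma x$. This field is the $f_2$ of the lemma, hence of class $\Cl^1$. Define
$$
p_z=\kappa I,\qquad p_v=-\kappa PW,\qquad
p_x=-\dot p_v-p_zB=\kappa\bigl(\dot W-V+\gamma\dot x-\dot\gamma x\bigr).
$$
All the required equations except the one for $\dot p_x$ hold by construction. The field $Pp_x$ is differentiable by the lemma. Since $p_v$ is tangent,
\begin{equation}\label{normal}
\ip{p_x}{x}=\ip{p_v}{\dot x}-p_z\ip{B}{x},
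\end{equation}
which is differentiable too. Thus $p_x$ is differentiable, and the lemma together with \eqref{rules} gives
$$
P\dot p_x=\kappa(-PU+\gamma\omega)=-p_zP\bigl(A-cu-\ip{u}{x}C\bigr).
$$
This is the tangential part of the equation for $\dot p_x$. Its normal part defines $\lambda$:
$$
2\lambda=\ip{p_x}{\dot x}-\frac{d}{dt}\ip{p_x}{x}-p_z\bigl(\ip{A}{x}-2c\ip{u}{x}\bigr).
$$
If $L$ is $\Cl^3$, then $z$, $A$, $B$, $C$, $a$, $p_z$ and $p_v$ are $\Cl^2$. Hence $p_x$ is $\Cl^1$, the function \eqref{normal} is $\Cl^2$, and $\lambda$ is $\Cl^1$.
\end{proof}

\begin{remark}
In \cite[Theorem 4.1]{MAM}, $\lambda$ is stated to be $\Cl^1$ under (H1) and (H2) alone. Theorem \ref{oc} claims less, because that statement needs some extra hypothesis. Take $L=f(t)\ip{x}{v}$, with $f$ of class $\Cl^1$ but not $\Cl^2$. Both hypotheses hold, and every admissible control is optimal since $z$ is constant. The conditions above force $p_z=-1$, $p_v=0$, $p_x=fx$ and $\lambda=-\dot f/2$, which is not $\Cl^1$. Theorem \ref{main} is not affected.
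\end{remark}

\section{Illustrative Examples}\label{sec:ex}

In applications it is quicker to start from \eqref{mom} than from \eqref{EL}. We show this on the two examples of \cite{MAM}, adding a damping term to the first.

\subsection{Damped Cubics on $S^n$}
Let $L=\frac12|\omega|^2-\alpha z$, with $\alpha\in\R$. Then $A=B=0$, $C=\omega$, $c=0$ and $a=-\alpha$, so
$$
N=\dot\omega+\alpha\omega=D\omega+\alpha\omega-\ip{\omega}{\dot x}x .
$$
By \eqref{rules}, equation \eqref{mom} reads
$$
D^2\omega+2\alpha D\omega+\alpha^2\omega+|\dot x|^2\omega-\ip{\omega}{\dot x}\dot x=0 .
$$
For $\alpha=0$ this is the equation of the Riemannian cubics of Noakes, Heinzinger and Paden \cite{NHP} on $S^n$.

\subsection{Damped Pendulum}
Consider a pendulum of unit length and mass $m$, moving on $S^1$. Let $e$ be the downward unit vector, $g$ the acceleration of gravity and $L=\frac m2|\dot x|^2+mg\ip{x}{e}-\alpha z$. Corollary \ref{cor} gives $\omega+\alpha\dot x=gPe$. With $e=(0,1)$ and $x=(\sin\Theta,\cos\Theta)$, this becomes
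$$
\ddot\Theta+\alpha\dot\Theta+g\sin\Theta=0 .
$$

\section{Conclusions}

Under the hypotheses of \cite{MAM}, the Euler--Lagrange equation of the second--order Herglotz problem on $S^n$ follows from one family of variations and the du Bois-Reymond lemma. Its many terms are the expansion of the momentum equation \eqref{mom}, which also provides the costates of the control problem.

The proof of Lemma \ref{lem} uses nothing about the sphere beyond its tangential projection. It is therefore natural to try the same approach on other embedded manifolds, such as matrix Lie groups, where the second fundamental form takes the place of the term $|\dot x|^2x$ in \eqref{omega}.

\end{document}
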